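# Identification of Strongly Active Subfunctions in Finite-Max Minimisation without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ras, Tam and Uteda showed that the active subfunctions of a smooth convex finite-max problem can be identified in finitely many steps along any sequence converging to a saddle point, provided that the minimiser is nondegenerate and the multiplier is unique. We remove both assumptions. One linear program, built from the values and gradients at the current iterate, eventually returns exactly the strongly active subfunctions. At a nondegenerate minimiser these are all the active ones. No growth condition, error bound or uniqueness of the minimiser is needed. The result is optimal in two senses. No scheme that works on all problems can identify any further active index, and our explicit bound on the required accuracy is matched, up to a constant, by a lower bound for all rules using the same data. We also treat convex programs without constraint qualifications and problems with a semialgebraic convex regulariser.

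**Keywords.** finite max functions · support identification · degeneracy · lower bounds

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal H} f(x),\qquad f(x):=\max_{i\in I}f_i(x),\qquad I:=\{1,\dots,N\},\tag{1}$$

on a finite dimensional real Hilbert space $\mathcal H$. Our standing assumptions are that each $f_i$ is convex with a locally Lipschitz gradient, and that the minimum $f^*$ is attained.

**The saddle approach.** Ras, Tam and Uteda [15] solve (1) by applying a first-order method, such as that of [12], to

$$\min_{x\in\mathcal H}\max_{y\in\Delta^N}\phi(x,y),\qquad \phi(x,y):=\sum_{i\in I}y_if_i(x),\tag{2}$$

where $\Delta^N$ is the unit simplex. The saddle points form a product $\operatorname{argmin}f\times\Lambda$ [16, Lemma 36.2], and we call the elements of $\Lambda$ multipliers. The *active* and *strongly active* sets are

$$I(x):=\{i: f_i(x)=f(x)\},\qquad I^+:=\{i: y_i>0\text{ for some }y\in\Lambda\}.$$

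Suppose that $(x^k,y^k)$ converges to a saddle point $(x^*,y^*)$, and put $\varepsilon_k:=f(x^k)-\phi(x^k,y^k)$. The main identification result of [15], its Corollary 4.5, which rests on its Theorem 4.2, states that for $p>1$

$$\{i: f(x^k)-f_i(x^k)\le\varepsilon_k^{(p-1)/p}\}=I(x^*)\quad\text{for all large }k,\tag{3}$$

under two assumptions:

- **A.1** $0\in\operatorname{ri}\partial f(x^*)$, or equivalently $I(x^*)=I^+$ [15, Theorem 3.3].
- **A.2** $\Lambda$ is a singleton.

**Identification in degenerate problems.** The classical theory [3, 10] assumes nondegeneracy. Facchinei, Fischer and Kanzow [7] avoid it by using identification functions, which they construct from error bounds at an isolated solution. They also recover the strongly active set when the multiplier is unique. The closest work to ours is that of Wright [18]. It finds the strongly active constraints of a possibly nonconvex program by solving a sequence of linear programs over approximate multipliers. It assumes the Mangasarian–Fromovitz condition and a second-order sufficient condition. The exact identification results in [14, 4] require either these conditions or linear independence with strict complementarity.

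Without such assumptions, the known conclusions are weaker. The results of [11, 6] yield an index set containing the support of *some* multiplier. Díaz, Izquierdo Lehmann, Lu and Yang [5] analyse a family of primal-dual methods on degenerate convex programs. They leave unclassified the active indices whose limiting multiplier is zero, and their iteration bounds use metric subregularity. We know of no earlier rule that recovers $I^+$ for every instance of (1).

**Contributions.** We prove the following.

1. One linear program identifies $I^+$ under the standing assumptions alone, whichever method generates the iterates (Theorem 4.1 and Corollary 4.2). If either A.1 or A.2 holds, a closed formula suffices (Corollary 4.3).
2. Every instance has two positive margins $\mu,\eta$. The objective accuracy needed to determine $I^+$ from the data at one point is, in the worst case, of exact order $\mu^3\eta^2$ (Theorems 4.1 and 5.1). A parameter-free rule succeeds once a computable residual is of order $\min\{\mu,\eta\}^5$, and the exponent $5$ is optimal.
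3. When A.1 fails, the target has to change from $I(x^*)$ to $I^+$. The latter is the largest subset of $I(x^*)$ that a scheme valid for all instances can identify, even from the whole history of the iterates (Theorem 5.2).
4. Identification extends to the generalised problems proposed in the conclusion of [15], with a semialgebraic assumption on the regulariser (Theorems 6.1 and 6.2).

Section 2 collects the tools we cite, and Section 3 proves the estimates for (2) on which the rules depend. Section 4 presents the rules, Section 5 proves their optimality, and Section 6 gives the extensions.

## 2 Preliminaries

**Notation & Definitions.** Let $\|\cdot\|$ be any norm on $\mathcal H$, with closed balls $B(x,R)$. Gradients are measured in the dual norm $\|\cdot\|_*$. All examples use the Euclidean norm. We write $e=(1,\dots,1)$, $[t]_+=\max\{t,0\}$ and

$$\ell_i(z;x):=f_i(x)+\langle\nabla f_i(x),z-x\rangle .$$

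Convexity gives $\ell_i(z;x)\le f_i(z)$. If $\nabla f_i$ is $L$-Lipschitz on the segment $[x,z]$, we also have the descent inequality

$$f_i(z)\le\ell_i(z;x)+\tfrac L2\|z-x\|^2.\tag{4}$$

**Lemma 2.1** ([15, Theorem 3.1]). A pair $(x^*,y^*)\in\mathcal H\times\Delta^N$ is a saddle point of (2) if and only if $\sum_iy_i^*\nabla f_i(x^*)=0$ and $\operatorname{supp}y^*\subseteq I(x^*)$. Such a $y^*$ exists if and only if $x^*$ minimises $f$.

**Lemma 2.2** (Tucker [17]). For any finite family $(a_i)_{i\in J}$ in $\mathcal H$, there are $u\in\mathbb R^J_+$ and $d\in\mathcal H$ such that $\sum_iu_ia_i=0$ and, for all $i\in J$, $\langle a_i,d\rangle\le0$ and $u_i-\langle a_i,d\rangle>0$.

**Lemma 2.3** (Łojasiewicz inequality [2, Corollary 2.6.7]). Let $K$ be a compact semialgebraic set, and let $p,q\colon K\to\mathbb R_+$ be continuous and semialgebraic with $q^{-1}(0)\subseteq p^{-1}(0)$. Then $p\le Cq^\gamma$ on $K$ for some $C,\gamma>0$.

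## 3 Saddle Reformulation

In this section we estimate how much weight an approximate multiplier can place outside $I^+$. For $v\in\mathbb R^N_+$, define the residual

$$r(x,v):=\sum_{i\in I}v_i\bigl(f(x)-f_i(x)\bigr)+\Bigl\|\sum_{i\in I}v_i\nabla f_i(x)\Bigr\|_* .$$

It is continuous, and it is convex and positively homogeneous in $v$. On $\mathcal H\times\Delta^N$ it is the residual used in [15, Example 4.7(a)], and it vanishes exactly at the saddle points.

Fix a minimiser $x^*$ and a radius $R\ge1$. Let $L\ge1$ be a common Lipschitz constant of the gradients on $B(x^*,2R)$. The first margin, which also appears in [18], is

$$\mu:=\max_{y\in\Lambda}\min_{i\in I^+}y_i .$$

Let $\bar y$ be a multiplier attaining it. The second margin $\eta$ is the largest number in $[0,1]$ for which some $d\in\mathcal H$ satisfies

$$\|d\|\le1,\qquad\langle\nabla f_i(x^*),d\rangle=0\quad(i\in I^+),\qquad f_j(x^*+d)\le f^*-\eta\quad(j\notin I^+).\tag{5}$$

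Both maxima exist by compactness. If $I^+=I$, then $\eta=1$.

**Lemma 3.1.** For every instance of (1), $\mu>0$ and $\eta>0$.

*Proof.* For each $i\in I^+$ choose a multiplier that is positive at $i$. Their average is a multiplier that is positive on $I^+$, so $\mu>0$.

Apply Lemma 2.2 to the vectors $\nabla f_i(x^*)$, $i\in I(x^*)$. If $u\ne0$, then $u/\langle e,u\rangle$, extended by zeros, is a multiplier. In either case $u$ vanishes outside $I^+$. Hence $\langle\nabla f_j(x^*),d\rangle<0$ for $j\in I(x^*)\setminus I^+$.

The sum $\sum_{i\in I^+}\bar y_i\langle\nabla f_i(x^*),d\rangle$ is zero and its terms are nonpositive, so every term is zero. Finally, $f_j(x^*)<f^*$ for $j\notin I(x^*)$. A small positive multiple of $d$ therefore satisfies (5) with a positive margin. ∎

The residual gives no rate for $\operatorname{dist}(x,\operatorname{argmin}f)$, because $f$ can be arbitrarily flat. It does give a rate for the gradients of the strongly active subfunctions, and that is all we need. Lipschitz gradients have been used in a related way to obtain dual error bounds for strongly convex problems with linear constraints; see [13] and its references.

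**Proposition 3.2.** Let $x\in B(x^*,R)$ and $\delta:=f(x)-f^*$. Then:

(a) $\delta\le R\,r(x,y)$ for all $y\in\Delta^N$.

(b) $r(x,y^*)\le\delta+\sqrt{2L\delta}$ for all $y^*\in\Lambda$.

(c) For $i\in I^+$, we have $f(x)-f_i(x)\le\delta/\mu$ and $\|\nabla f_i(x)-\nabla f_i(x^*)\|_*\le\sqrt{2L\delta/\mu}$.

(d) For all $v\in\mathbb R^N_+$,
$$\eta\sum_{j\notin I^+}v_j\le2R\,r(x,v)+\langle e,v\rangle\sqrt{2L\delta/\mu}.$$

*Proof.* By the definition of $r$, for all $z\in\mathcal H$ and $v\in\mathbb R^N_+$,

$$\sum_iv_i\bigl(f(x)-\ell_i(z;x)\bigr)\le\max\{1,\|z-x\|\}\,r(x,v).\tag{6}$$

(a) Take $z=x^*$ and $v=y$ in (6), and use $\ell_i(x^*;x)\le f^*$.

(b), (c) Put $h_i:=f_i-\ell_i(\cdot\,;x^*)\ge0$ and $p_i:=\nabla h_i(x)=\nabla f_i(x)-\nabla f_i(x^*)$. Choose $u$ with $\|u\|\le1$ and $\langle p_i,u\rangle=\|p_i\|_*$. Since $\|p_i\|_*\le LR$, the point $z=x-\|p_i\|_*u/L$ lies in $B(x^*,2R)$. The descent inequality for $h_i$ gives

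$$0\le h_i(z)\le h_i(x)-\frac{\|p_i\|_*^2}{2L}.$$

For $y^*\in\Lambda$, Lemma 2.1 gives $\sum_iy_i^*\ell_i(x;x^*)=f^*$. Therefore

$$\sum_iy_i^*\Bigl(f(x)-f_i(x)+\frac{\|p_i\|_*^2}{2L}\Bigr)\le\sum_iy_i^*\bigl(f(x)-\ell_i(x;x^*)\bigr)=\delta.\tag{7}$$

All terms on the left are nonnegative, so taking $y^*=\bar y$ proves (c). Part (b) follows from (7) and

$$\Bigl\|\sum_iy_i^*\nabla f_i(x)\Bigr\|_*^2=\Bigl\|\sum_iy_i^*p_i\Bigr\|_*^2\le\sum_iy_i^*\|p_i\|_*^2 .$$

(d) Let $d$ satisfy (5) and put $z=x^*+d$, so that $\|z-x\|\le2R$. For $j\notin I^+$,

$$\ell_j(z;x)\le f_j(z)\le f^*-\eta .$$

For $i\in I^+$, (5) and (c) give

$$\ell_i(z;x)=\ell_i(x^*;x)+\langle p_i,d\rangle\le f^*+\sqrt{2L\delta/\mu}.$$

Substitute these bounds in (6) and use $f(x)\ge f^*$. ∎

## 4 Active Set Identification

### 4.1 Identification via One Linear Program

For $x\in\mathcal H$ and $\alpha,\beta\ge0$, consider

$$\text{maximise}\quad\sum_{i\in I}\min\{v_i,1\}\quad\text{subject to}\quad v\in\mathbb R^N_+,\quad\alpha\langle e,v\rangle\le1,\quad r(x,v)\le\beta.\tag{8}$$

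When $\|\cdot\|_*$ is the $\ell_1$-norm on $\mathbb R^n$, this is a linear program with $O(N+n)$ variables and constraints. The truncated objective is the device of Freund, Roundy and Todd [8] for finding a solution of maximal support of an exact linear system. Searching over approximate multipliers follows [18].

We call a feasible $v$ *near-optimal* if its value is greater than the supremum minus $1/4$. Such points exist, since $v=0$ is feasible and the objective is at most $N$.

**Theorem 4.1.** Let $x\in B(x^*,R)$, and suppose that

$$0\le\alpha\le\mu,\qquad0\le\beta\le\frac{\eta}{12R},\qquad f(x)-f^*\le\frac{\mu\alpha^2\beta^2}{8L}.\tag{9}$$

Then every near-optimal point $v$ of (8) satisfies

$$\{i:v_i>1/2\}=I^+.$$

This remains true if $r(x,\cdot)$ is replaced in (8) by any function $\tilde r$ with $|\tilde r(v)-r(x,v)|\le\frac14\alpha\beta\langle e,v\rangle$ on $\mathbb R^N_+$.

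*Proof.* We prove the statement for $\tilde r$. Put $\delta=f(x)-f^*$. Since $\mu,\alpha,\beta\le1\le L$, (9) gives

$$\sqrt{2L\delta}\le\sqrt{2L\delta/\mu}\le\tfrac12\alpha\beta,\qquad\delta\le\tfrac18\alpha\beta .$$

By Proposition 3.2(b), $r(x,\bar y)\le\frac58\alpha\beta$. The point $\bar v:=\bar y/\mu$ is feasible, because

$$\alpha\langle e,\bar v\rangle=\alpha/\mu\le1,\qquad\tilde r(\bar v)\le\tfrac78\alpha\beta/\mu\le\beta .$$

Its objective value is $|I^+|$.

Now let $v$ be near-optimal. Feasibility gives $r(x,v)\le\frac54\beta$, and then Proposition 3.2(d) gives

$$\eta\sum_{j\notin I^+}v_j\le\tfrac52R\beta+\tfrac12\beta\le3R\beta\le\frac\eta4 .$$

In particular $v_j\le1/4$ for $j\notin I^+$. For $i\in I^+$, comparison with $\bar v$ yields

$$|I^+|-\tfrac14<\sum_{l\in I}\min\{v_l,1\}\le v_i+(|I^+|-1)+\tfrac14,$$

so $v_i>1/2$. ∎

With the largest permitted $\alpha$ and $\beta$, the accuracy required in (9) is

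$$f(x)-f^*\le\frac{\mu^3\eta^2}{1152\,LR^2}.$$

The parameters can also be chosen without knowing any of these constants. Define $I_{\rm LP}(x,y):=\{i:v_i>1/2\}$, where $v$ is any near-optimal point of (8) with $\alpha=\beta=r(x,y)^{1/5}$.

**Corollary 4.2.** If $x\in B(x^*,R)$, $y\in\Delta^N$ and

$$r(x,y)\le\Bigl(\frac{\min\{\mu,\eta\}}{12LR}\Bigr)^5,\tag{10}$$

then $I_{\rm LP}(x,y)=I^+$. Consequently,

$$I_{\rm LP}(x^k,y^k)=I^+\quad\text{for all large }k$$

along every bounded sequence in $\mathcal H\times\Delta^N$ with $r(x^k,y^k)\to0$. This includes every sequence converging to a saddle point.

*Proof.* Put $\sigma=r(x,y)^{1/5}$. By (10), $\sigma\le\mu$ and $\sigma\le\eta/(12R)$. By Proposition 3.2(a),

$$f(x)-f^*\le R\sigma^5\le\frac{\mu\sigma^4}{12L}.$$

So (9) holds with $\alpha=\beta=\sigma$. For the second claim, choose $R$ so that $B(x^*,R)$ contains every $x^k$. ∎

**Remark.** The solver need not supply multipliers. If $(x^k)$ is bounded and $f(x^k)\to f^*$, let $y^k$ minimise $r(x^k,\cdot)$ over $\Delta^N$. Then $r(x^k,y^k)\to0$ by Proposition 3.2(b). Thus Corollary 4.2 also covers purely primal methods, such as the subgradient method.

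### 4.2 Identification via Thresholds

Under either one of A.1 and A.2, no subproblem is needed.

**Corollary 4.3.** Let $(x^k,y^k)\in\mathcal H\times\Delta^N$ converge to a saddle point $(x^*,y^*)$. Let $p>1$ and $r_k:=r(x^k,y^k)$, and set

$$I^k_{\rm in}:=\{i:y_i^k>r_k^{1/3}\},\qquad I^k_{\rm out}:=\{i:f(x^k)-f_i(x^k)\le r_k^{(p-1)/p}\}.$$

Then, for all large $k$,

$$\operatorname{supp}y^*\subseteq I^k_{\rm in}\subseteq I^+\subseteq I^k_{\rm out}\subseteq I(x^*).$$

In particular, eventually $I^k_{\rm out}=I(x^*)$ under A.1 alone, and $I^k_{\rm in}=I^+$ under A.2 alone.

*Proof.* The first and last inclusions follow from continuity and $r_k\to0$. Proposition 3.2(a),(d) gives $y^k_j=O(r_k^{1/2})$ for $j\notin I^+$, which proves the second. Proposition 3.2(a),(c) gives $f(x^k)-f_i(x^k)\le Rr_k/\mu$ for $i\in I^+$, which proves the third. ∎

The set $I^k_{\rm out}$ differs from the set in (3) only in that $\|\nabla_x\phi(x^k,y^k)\|_*$ is added to $\varepsilon_k$. Some change to (3) is necessary.

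**Example 4.4.** Let $f_2(x)=x^2$ on $\mathbb R$ and $y^k=(0,1)$. If $f_1=0$ and $x^k=1/k$, then A.1 holds and $I(0)=\{1,2\}$, but the set in (3) is always $\{2\}$. If $f_1(x)=-x$ and $x^k$ alternates between $0$ and $1/k$, then A.2 holds, but the set in (3) alternates between $\{1,2\}$ and $\{2\}$.

**Remark.** Since $f\ge\max_{i\in I^+}f_i\ge\phi(\cdot,\bar y)\ge f^*$, restricting (1) to $I^+$ preserves the optimal value and every minimiser. It can add minimisers, as can restriction to $I(x^*)$. It adds none if some $f_i$ with $i\in I^+$ is strictly convex, because $\phi(\cdot,\bar y)$ then has only one minimiser.

## 5 Limits of Identification

### 5.1 The Required Accuracy

**Theorem 5.1.** Let $\mu_0\in(0,1/4]$ and $\eta_0\in(0,1]$. There are two instances of (1) with $\mathcal H=\mathbb R^2$ and $N=3$ such that:

(a) Both have $4$-Lipschitz gradients, the minimiser $x^*=0$, and margins $\mu\ge\mu_0$ and $\eta\ge\eta_0$.

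(b) Their subfunctions have the same values and gradients at $\hat x=(0,-1)$. With $\hat y=(1,0,0)$, both satisfy $f(\hat x)-f^*\le r(\hat x,\hat y)=8\mu_0^3\eta_0^2$.

(c) Their strongly active sets are different.

*Proof.* Put $s=2\mu_0$, $t=\eta_0$, $c=st$ and $\omega=sc^2=8\mu_0^3\eta_0^2$. The first instance is

$$f_1(x)=-\omega x_2,\qquad f_2(x)=(c^2-\omega)x_2+(x_1-cx_2)^2,\qquad f_3(x)=-tx_1-\omega x_2 .$$

Its gradients are Lipschitz with constant $2(1+c^2)\le4$. At the origin all three functions vanish, and their gradients are $(0,-\omega)$, $(0,c^2-\omega)$ and $(-t,-\omega)$. By Lemma 2.1, the origin is a minimiser and $\Lambda=\{(1-s,s,0)\}$. Thus $I^+=\{1,2\}$ and $\mu=s$. Taking $d=(1,0)$ in (5) shows that $\eta\ge t$.

At $\hat x$ all three functions equal $\omega$, and $\nabla f_i(\hat x)=(a_i,-b_i)$, where

$$a=(0,\,2c,\,-t),\qquad b=(\omega,\,c^2+\omega,\,\omega).$$

The second instance is

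$$\tilde f_i(x):=a_ix_1+\frac\omega2+\frac\omega2\Bigl[1-\frac{b_i(x_2+1)}{\omega}\Bigr]_+^2,\qquad i=1,2,3.$$

These functions are convex, with value $\omega$ and gradient $(a_i,-b_i)$ at $\hat x$. Their gradients are Lipschitz with constant $b_i^2/\omega\le(1+s)^2st^2\le4$. Since $b_i\ge\omega$, at the origin they have value $\omega/2$ and gradient $(a_i,0)$. Hence the origin is a minimiser, with multiplier $(1,1,2s)/(2+2s)$. For this instance $I^+=\{1,2,3\}$, $\eta=1$ and $\mu\ge s/(1+s)\ge\mu_0$.

In both instances $r(\hat x,\hat y)=\omega$. The objective gaps at $\hat x$ are $\omega$ and $\omega/2$. ∎

Consider the instances with $L=4$, $R=1$, $\mu\ge\mu_0$ and $\eta\ge\eta_0$. Theorem 4.1, with $\alpha=\mu_0$ and $\beta=\eta_0/12$, finds $I^+$ whenever the gap or the residual is at most $\mu_0^3\eta_0^2/4608$. By Theorem 5.1, no rule using the values and gradients at one point can guarantee this at accuracy $8\mu_0^3\eta_0^2$, even if it knows $\mu_0$ and $\eta_0$. Taking $\mu_0=\eta_0\to0$ shows that the exponent $5$ in (10) cannot be lowered.

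### 5.2 The Largest Identifiable Set

Fix $\mathcal H$ and $N$, and write $\mathbf f=(f_1,\dots,f_N)$ for an instance. The *record* of a pair $(x,y)$ consists of $x$, $y$ and all $f_i(x)$ and $\nabla f_i(x)$. A *scheme* is any map from finite lists of records to subsets of $I$. It need not be continuous or computable.

A scheme *identifies* a target $J(\mathbf f,x^*,y^*)\subseteq I$ on a class of instances if the following holds. For every $\mathbf f$ in the class and every sequence in $\mathcal H\times\Delta^N$ converging to a saddle point $(x^*,y^*)$, the output on the first $k$ records equals $J(\mathbf f,x^*,y^*)$ for all large $k$.

Corollary 4.2 gives a scheme that identifies $I^+$ on all instances. We now show that no further active index can be added, even for a single instance. The diagonal arguments below are of the kind used in Gold's theory of identification in the limit [9].

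**Theorem 5.2.** Suppose that a scheme identifies $J$ on the class of all instances, and that $J(\mathbf f,x^*,y^*)\subseteq I(x^*)$ always holds. Then $J(\mathbf f,x^*,y^*)\subseteq I^+$ for every instance and every saddle point.

*Proof.* Fix $\mathbf f$ and $(x^*,y^*)$. Below, $I^+$ and $\eta$ refer to $\mathbf f$. Let $d$ satisfy (5), let $h_i=f_i-\ell_i(\cdot\,;x^*)$, and define

$$\tilde h_i(x):=\min_{0\le t\le1}h_i(x-td),\qquad\tilde f_i:=\ell_i(\cdot\,;x^*)+\tilde h_i .$$

Each $\tilde h_i$ is convex, being a partial minimum of a jointly convex function, and $0\le\tilde h_i\le h_i$.

*Step 1: $\tilde h_i$ has a locally Lipschitz gradient.* Let $x$ range over a bounded set, let $t_x$ attain the minimum, and put $p=\nabla h_i(x-t_xd)$. By the descent inequality there is $M$, independent of $x$, such that

$$\tilde h_i(x+u)\le\tilde h_i(x)+\langle p,u\rangle+\tfrac M2\|u\|^2\qquad(\|u\|\le1).$$

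Hence $p$ is the only subgradient of $\tilde h_i$ at $x$, so $\nabla\tilde h_i(x)=p$. If $\|u\|=\|x'-x\|=s\le1/2$, then convexity and this bound give

$$\langle\nabla\tilde h_i(x'),u\rangle\le\tilde h_i(x'+u)-\tilde h_i(x')\le\tilde h_i(x'+u)-\tilde h_i(x)-\langle p,x'-x\rangle\le\langle p,u\rangle+2Ms^2 .$$

Thus $\|\nabla\tilde h_i(x')-\nabla\tilde h_i(x)\|_*\le2M\|x'-x\|$.

*Step 2: $\tilde{\mathbf f}$ has a segment of minimisers.* Let $z_t=x^*+td$ with $t\in[0,1]$. The nonnegative function $\tilde h_i$ vanishes at $z_t$, and hence so does its gradient. Therefore $\tilde f_i(z_t)=\ell_i(z_t;x^*)$ and $\nabla\tilde f_i(z_t)=\nabla f_i(x^*)$. By (5) and convexity,

$$\tilde f_i(z_t)=f^*\quad(i\in I^+),\qquad\tilde f_j(z_t)\le f^*-t\eta\quad(j\notin I^+).$$

So $(z_t,y^*)$ is a saddle point for $\tilde{\mathbf f}$. For $t>0$, its active set is exactly $I^+$.

*Step 3: $J(\tilde{\mathbf f},x^*,y^*)\subseteq I^+$.* Build a sequence for $\tilde{\mathbf f}$ in stages. At stage $m$, append the pair $(z_{1/m},y^*)$ one or more times, until the output is a subset of $I^+$. Each stage ends, since otherwise the output would eventually equal $J(\tilde{\mathbf f},z_{1/m},y^*)$, which lies in $I^+$ by Step 2. The full sequence converges to $(x^*,y^*)$, and infinitely many of its outputs lie in $I^+$. This proves the claim.

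*Step 4: $J(\mathbf f,x^*,y^*)=J(\tilde{\mathbf f},x^*,y^*)$.* The convex function $s\mapsto h_i(x^*-sd)$ is minimised at $0$, so it is nondecreasing for $s\ge0$. Hence $\tilde h_i=h_i$ on the ray $x^*-\mathbb R_+d$. The gradients agree there too, because $h_i-\tilde h_i\ge0$ attains its minimum there. The sequence $(x^*-d/k,\,y^*)$ therefore has the same records for $\mathbf f$ and $\tilde{\mathbf f}$, so the two targets coincide. ∎

On a smaller class, such as one with a known error bound, more can be identified [7]. Uniqueness of the solution is not enough, however. Nor can the smoothness assumption in Corollary 4.2 be reduced to continuous differentiability.

**Proposition 5.3.** Let $\mathcal H=\mathbb R$ and $N=2$.

(a) No scheme identifies $I(x^*)$ on the instances having exactly one saddle point.

(b) No scheme identifies $I^+$ if the subfunctions are only required to be convex and continuously differentiable.

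*Proof.* In each part, suppose that such a scheme exists. Put $c_m=1/m$ and $c_\infty=0$, and take $y^k=(1,0)$ throughout. Every stage below appends at least one point.

(a) For numbers $a_l\in(0,1]$ to be chosen, with $a_1=1$, define

$$\psi_m(x):=[c_m-x]_+^2+\sup_{l\in\mathbb N,\ 1\le l\le m}a_l[x-c_l]_+^2,\qquad m=1,2,\dots,\infty .$$

Instance $m$ consists of $f_2(x)=-x$ and the Moreau envelope

$$f_1(x)=\min_p\{\psi_m(p)+\tfrac12(x-p)^2\}.$$

The envelope is convex, and its derivative $x-p$, where $p$ is the minimising (proximal) point, is $1$-Lipschitz [1, Proposition 12.30]. It is nonnegative and vanishes only at $c_m$. So the unique saddle point is $(c_m,(1,0))$. The active set there is $\{1\}$ for finite $m$, and $\{1,2\}$ for $m=\infty$.

At stage $m$, append points of $(c_m,2c_m)$ tending to $c_m$ until the scheme, run on instance $m$, outputs $\{1\}$. All points used so far exceed $c_m$. So do their proximal points $p$, because $\psi_m'\le0$ on $(-\infty,c_m]$. Hence $\psi_m(p)>0$, and we can choose $a_{m+1}$ so that

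$$a_{m+1}(p-c_{m+1})^2\le\psi_m(p)$$

for these finitely many $p$.

Then $\psi_{m+1}\ge\psi_m$ on $(c_m,\infty)$, with equality at each such $p$. Each $p$ thus remains a local, and hence the global, minimiser of its proximal problem. So no earlier record changes. By induction the same inequality and equalities hold for all later $\psi_n$, and therefore for $\psi_\infty$.

The resulting sequence tends to $0$, and on instance $\infty$ the scheme outputs $\{1\}$ infinitely often. This is a contradiction.

(b) Put $c_0=2$. We construct convex $C^1$ functions $\psi_m$ with $\psi_m(x)=a_m(x-c_m)$ for $x\le c_{m-1}$, where $0<a_m\le1/m$. Start from $\psi_1(x)=x-1$. The instance $(0,\psi_m)$ has the saddle point $(c_m,(1,0))$, and $I^+=\{1\}$.

At stage $m$, append points of $(c_m,c_{m-1})$ tending to $c_m$ until the output is $\{1\}$. Let $q$ be the smallest point used so far. For small $a_{m+1}>0$, the line $a_{m+1}(x-c_{m+1})$ crosses $\psi_m$ exactly once, inside $(c_m,q)$. Let $\psi_{m+1}$ be the maximum of this line and $\psi_m$, with the corner rounded by a parabolic arc inside $(c_m,q)$. Then $\psi_{m+1}=\psi_m$ on a neighbourhood of $[q,\infty)$, so no earlier record changes.

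The pointwise limit $\psi_\infty$ is convex and vanishes on $(-\infty,0]$. It is $C^1$ on $(0,\infty)$, with $\psi_\infty'(c_{m-1})=a_m\to0$. Hence it is $C^1$ on $\mathbb R$, with $\psi_\infty'(0)=0$. The instance $(0,\psi_\infty)$ therefore has $I^+=\{1,2\}$. But the sequence tends to $0$ and the output is $\{1\}$ infinitely often, a contradiction. ∎

**Remark.** Part (a) is consistent with [15, Theorem 4.8], which assumes that an identification function is available. The powers of residuals listed in [15, Example 4.7] are identification functions only under an error bound. For instance, $r^\gamma$ is not one when $N=1$, $f_1(x)=x^{2m}$ and $\gamma(2m-1)\ge1$.

## 6 Generalised Problems

### 6.1 Convex Programs

Consider

$$\min_{x\in\mathcal H}g_0(x)\quad\text{subject to}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{11}$$

where $g_0,\dots,g_m$ are convex with locally Lipschitz gradients. We assume only that a KKT pair exists. Let $\mathcal B^+$ be the set of constraints having a positive multiplier in some KKT pair.

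No constraint qualification is imposed, so affine equations may be written as pairs of inequalities. With epigraph variables, (11) covers sums of finite-max functions, including support vector machines and basis pursuit.

**Theorem 6.1.** Let $(x^k,\lambda^k)\in\mathcal H\times\mathbb R^m_+$ be bounded, and suppose that

$$\rho_k:=\Bigl\|\nabla g_0(x^k)+\sum_{j=1}^m\lambda_j^k\nabla g_j(x^k)\Bigr\|_*+\sum_{j=1}^m\Bigl([g_j(x^k)]_++\lambda_j^k|g_j(x^k)|\Bigr)\to0 .$$

Let $v^k$ be near-optimal for (8) with $I=\{0,\dots,m\}$, $\alpha=\beta=\rho_k^{1/5}$, and $r(x,v)$ replaced by

$$\tilde r_k(v):=\sum_{j=1}^mv_j|g_j(x^k)|+\Bigl\|\sum_{j=0}^mv_j\nabla g_j(x^k)\Bigr\|_* .$$

Then $\{j\ge1:v_j^k>1/2\}=\mathcal B^+$ for all large $k$.

*Proof.* Fix a KKT pair $(x^*,\lambda^*)$, and consider (1) with $f_0=g_0-g_0(x^*)$ and $f_j=g_j$ for $j\ge1$. Every KKT pair $(x,\lambda)$ gives a saddle point after $(1,\lambda)$ is normalised. In particular $f^*=0$. Conversely, if $y\in\Lambda$, then $(\lambda^*+(y_1,\dots,y_m))/(1+y_0)$ is a KKT multiplier at $x^*$. Thus $I^+=\{0\}\cup\mathcal B^+$.

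Convexity of the Lagrangian, with multipliers $\lambda^*$ and $\lambda^k$ respectively, gives

$$-\sum_j\lambda_j^*g_j(x^k)\le f_0(x^k)\le-\sum_j\lambda_j^kg_j(x^k)+\rho_k\|x^k-x^*\| .$$

Hence $f_0(x^k)=O(\rho_k)$, and so $0\le f(x^k)=O(\rho_k)$. For $j\ge1$,

$$f(x^k)-f_j(x^k)-|g_j(x^k)|=f(x^k)-2[g_j(x^k)]_+=O(\rho_k).$$

It follows that $|\tilde r_k(v)-r(x^k,v)|\le C\rho_k\langle e,v\rangle$ for some constant $C$. Since $\alpha\beta=\rho_k^{2/5}$, all hypotheses of Theorem 4.1 hold for large $k$. ∎

For convex programs, this classifies the strongly active constraints, as [18] does, but without its constraint qualification or its second-order condition.

### 6.2 Composite Objectives

Let $F=f+g$, where $g\colon\mathcal H\to(-\infty,+\infty]$ is proper, convex, lower semicontinuous and semialgebraic. Examples include the nuclear norm and the indicator of the semidefinite cone. The $f_i$ need not be semialgebraic. In this subsection the norm is Euclidean, and we assume that $F$, instead of $f$, has a minimiser $x^*$.

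The multiplier set

$$\Lambda_g:=\{y\in\Delta^N:\ \phi(x^*,y)=f(x^*),\ -\nabla_x\phi(x^*,y)\in\partial g(x^*)\}$$

is convex, and it is nonempty by the subdifferential sum rule. Let $I_g^+$ be the union of the supports of its elements. For $x\in\operatorname{dom}g$ and $y\in\Delta^N$, put

$$M(z;x,y):=\sum_iy_i\ell_i(z;x)+g(z),\qquad r_g(x,y):=F(x)-\min_{z\in B(x,1)}M(z;x,y).$$

Then $r_g\ge0$, and $r_g=r$ when $g=0$. The function $r_g(x,\cdot)$ is a finite-valued supremum of uniformly Lipschitz affine functions, so it is convex and continuous. The zero set of $r_g(x^*,\cdot)$ is $\Lambda_g$.

The logarithmic threshold below absorbs an unknown Łojasiewicz exponent, as in the analytic case of [7].

**Theorem 6.2.** Let $(x^k,y^k)\in\operatorname{dom}g\times\Delta^N$ be bounded, with $r_g(x^k,y^k)\le\rho_k$, where $\rho_k\in(0,1)$ and $\rho_k\to0$. Put $\sigma_k=1/\log(1/\rho_k)$, and let $w^k$ solve the convex problem

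$$\text{maximise}\quad\sum_i\min\{w_i,\sigma_k\}\quad\text{subject to}\quad w\in\Delta^N,\quad r_g(x^k,w)\le\rho_k^{1/3}.$$

Then $\{i:w_i^k>\sigma_k/2\}=I_g^+$ for all large $k$.

*Proof.* The feasible set is compact and contains $y^k$, so $w^k$ exists. Choose $R\ge1$ with all $x^k\in B(x^*,R)$, and choose $L$ as in Section 3. We claim that for $x,x'\in\operatorname{dom}g\cap B(x^*,R)$, $y\in\Delta^N$ and $t\in[0,1]$,

$$F(x)-F(x')+t\,r_g(x',y)\le3R\,r_g(x,y)+\tfrac L2t^2.\tag{12}$$

Let $z'$ attain the minimum defining $r_g(x',y)$, and put $z=x'+t(z'-x')$. Then $z\in B(x^*,2R)$ and $\|z-x\|\le3R$. The concave function $F(x)-M(\cdot\,;x,y)$ is nonnegative at $x$ and at most $r_g(x,y)$ on $B(x,1)$. It is therefore at most $3R\,r_g(x,y)$ at $z$. By convexity and (4),

$$\begin{aligned}F(x)-3R\,r_g(x,y)&\le M(z;x,y)\le\phi(z,y)+g(z)\\&\le M(z;x',y)+\tfrac L2t^2\le F(x')-t\,r_g(x',y)+\tfrac L2t^2,\end{aligned}$$

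which proves (12).

Choose $\bar y\in\Lambda_g$ with support $I_g^+$. We apply (12) with three choices of $(x,x',y,t)$:

- $(x^k,x^*,y^k,0)$ gives $F(x^k)-F(x^*)\le3R\rho_k$.
- $(x^*,x^k,\bar y,\rho_k^{1/2})$ then gives $r_g(x^k,\bar y)=O(\rho_k^{1/2})$.
- $(x^k,x^*,w^k,\rho_k^{1/6})$ gives $r_g(x^*,w^k)=O(\rho_k^{1/6})$.

By the second estimate, $\bar y$ is feasible for large $k$. Since $\sigma_k\to0$, the optimal value is eventually at least $|I_g^+|\sigma_k$.

The subfunctions enter $r_g(x^*,\cdot)$ only through their values and gradients at $x^*$. This function is therefore semialgebraic, by the Tarski–Seidenberg theorem. Lemma 2.3 on $\Delta^N$ and the third estimate give, for some $\gamma>0$,

$$\sum_{j\notin I_g^+}w_j^k=O(\rho_k^{\gamma/6})=o(\sigma_k).$$

This sum is eventually less than $\sigma_k/2$. For $i\in I_g^+$ we then have

$$|I_g^+|\sigma_k<w_i^k+(|I_g^+|-1)\sigma_k+\sigma_k/2,$$

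so $w_i^k>\sigma_k/2$. ∎

The residual $r_g(x^k,y^k)$ tends to zero along every bounded sequence with $F(x^k)\to F(x^*)$ and $\operatorname{dist}(y^k,\Lambda_g)\to0$. To see this, apply (12) to $(x^*,x^k,y^k,t)$, let $k\to\infty$, and then let $t\downarrow0$.

## 7 Conclusion

The strongly active set of (1) can be identified in finitely many iterations with no assumption beyond convexity, local Lipschitz continuity of the gradients and existence of a minimiser. It is the largest part of the active set for which this is possible. The accuracy needed at a single point has worst-case order $\mu^3\eta^2$.

We leave three questions open.

- **Several points.** Theorem 5.1 concerns the data at one point. How much accuracy can be saved by combining the records of several iterates?
- **Composite problems.** Theorem 6.2 is qualitative. What are the sharp exponents for particular regularisers, such as the nuclear norm?
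- **Computation.** The margins are usually unknown, so (10) is not a stopping test. We have not tested the rules numerically, and their effect within the support correction heuristics of [15] remains to be measured.
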